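# Aitken's δ² Process and the Intersection Projection Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pyle [12] combines a linear program and its dual into the problem $Pz=z\ge\theta$, where $P$ is a perpendicular projection and $\theta$ is the zero vector. His method repeats two operations: replace the negative elements by zeros, then multiply by $P$. If the zero positions of an optimal pair (the "interlace pattern") were known, a linear iteration could be used instead.

In a closing remark Pyle reports that one example took 651 iterations, but only 11 when Aitken's $\delta^2$ process was applied to each element. This needs explaining, since the process removes just one geometric term from an error which generally contains many. We ask how much it gains on an arbitrary linear program, and how this compares with knowing the interlace pattern.

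The answer rests on the fact that the equation of zero duality gap creates at most one slow term. Say that an error decreasing like $(1-1/T)^k$ has *time constant* $T$. Assume that the program and its dual have strictly positive feasible vectors, and consider runs which converge to a solution, as Pyle's run from the vector of ones is shown to do. The following will be proved.

* After the $\delta^2$ process, the time constant is at most $3\chi^2$, where $\chi$ depends only on the constraint matrix. Degeneracy is allowed (Theorem 3.1).
* Without the process there is no such bound. For every bounded feasible set of dimension at least two, and a normally distributed cost vector, the time constant of Pyle's run has infinite mean (Theorem 3.3).
* For a nondegenerate problem with at least three variables, consider the runs whose limits have no zeros outside the interlace pattern. Their worst time constant after the process is between $4/5$ and $1$ times that of the iteration which knows the pattern (Theorem 4.1).
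* In Todd's Gaussian model, with $n$ variables and proportionally many equations, the worst time constant of these runs has order $n^4$ before the process and $n^2$ after it. Both limit laws are found (Theorem 5.1).

These are statements about asymptotic rates. The process is applied to the computed sequence and is not fed back into the iteration.

Linear convergence of alternating projections on polyhedra is classical [2], as is the exact rate for two subspaces [7]. For combined primal-dual systems, the available bounds use a Hoffman constant which involves the right-hand side and the cost [10]. Cole, Hertrich, Tao and Végh [5] show that this constant can be unbounded even for totally unimodular matrices, and they obtain global bounds by leaving the combined system. Theorem 3.1 shows that, for Pyle's system, the asymptotic loss lies in a single eigenvalue and can be removed afterwards.

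Liu, Lu and Ge [8] obtain a local rate bounded through the matrix alone for the primal-dual hybrid gradient method. That method has no gap equation and identifies the zero positions exactly, which the signs in Pyle's method never do on a nondegenerate problem. For the restarted hybrid gradient method, Xiong [17], [18] gives upper bounds in Todd's model, using a maximum like the one in (4.4) below. Ben-Hur et al. [3] derive a limit law for the rate of an interior flow. We know of no earlier limit law for projection methods on a primal-dual system.

## 2. Notation, definitions and supporting theorems

Inner products are written $(x,y)$ and stacked vectors $[x;y]$. The positive and negative parts of $z$ are $z_+,z_-\ge\theta$, so that $z=z_+-z_-$. The unit coordinate vectors are $e_j$.

**Definition 2.1:** The problem is to maximize $(x,c)$ subject to $Ax=b$, $x\ge\theta$, where $A$ is $m$ by $n$, has rank $m<n$, and has null space $W$. The vectors $A^+b$ and $(I-A^+A)c$ are assumed nonzero, and $a$ and $f$ are the unit vectors in their directions. The normalized primal and dual problems of [12] are

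$$\max\{(x,f): x\in a+W,\ x\ge\theta\},\qquad \min\{(y,a): y\in -f+W^\perp,\ y\ge\theta\}.$$

A feasible pair satisfies $(x,y)=(y,a)-(x,f)$, and is optimal exactly when this number vanishes. Throughout, both problems are assumed to have strictly positive feasible vectors $x^\circ,y^\circ$. Equivalently, both optimal sets are nonempty and bounded.

**Definition 2.2:** $L$ is the space of vectors $z=[x;y;\alpha^+;\alpha^-]$ such that, for some number $\tau=\tau(z)$,

$$x\in\tau a+W,\qquad y\in-\tau f+W^\perp,\qquad (x,f)=(y,a)=\alpha^+-\alpha^-. \tag{2.1}$$

The perpendicular projection $P$ on $L$ is the matrix (3.8) of [12]. Its elements are polynomials in those of $A^+A$, $a$ and $f$. Note that $\nu=[\theta;\theta;1;1]$ lies in $L$.

**Definition 2.3:** A *run* is a sequence with $z^{(k+1)}=Pz^{(k)}_+$. *Pyle's run* starts at the vector of ones.

Alternating projections between two intersecting closed convex sets in a Euclidean space converge to a common point [4]. Hence every run has a limit $z\ge\theta$ in $L$. The run is called *proper* if $\tau(z)>0$, in which case $x/\tau$ and $y/\tau$ are optimal.

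**Definition 2.4:** The *time constant* $T$ of a sequence with limit $z$ is $1/(1-\rho)$, where $\rho=\limsup\|z^{(k)}-z\|^{1/k}$. The *transformed run* is obtained by applying

$$\bar s_k=s_k-\frac{(s_{k+1}-s_k)^2}{s_{k+2}-2s_{k+1}+s_k}$$

to each element, with $\bar s_k=s_k$ when the denominator vanishes. Its time constant is written $T_\delta$.

**Definition 2.5:** For a basis $B$ of $A$ with complement $N$, put $H=A_B^{-1}A_N$. Then $\chi^2$ is the maximum of $1+\|H\|^2$ over all bases, in the spectral norm.

Theorem 4.2 of [12] shows that the limit of Pyle's run is nonzero. It remains to exclude multiples of $\nu$.

**Theorem 2.1:** Pyle's run is proper.

*Proof:* By (2.1), every vector of $L$ satisfies $\tau\,(x^\circ,y^\circ)=(x,y^\circ)+(x^\circ,y)$. The limit therefore has $\tau>0$ unless it is a multiple of $\nu$.

Take an optimal pair $\hat x,\hat y$ with value $\hat\alpha$, and put $\xi=[\hat x;\hat y;\hat\alpha/2;-\hat\alpha/2]\in L$. Along the run, $\alpha^++\alpha^-=(z^{(k)},\nu)$ does not decrease, so it is at least 2. Taking positive parts therefore multiplies $\alpha^+-\alpha^-$ by some $\vartheta_k\in(0,1]$, and

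$$(z^{(k+1)},\xi)=(z^{(k)}_+,\xi)\ge\vartheta_k\,(z^{(k)},\xi).$$

Thus $(z^{(k)},\xi)>0$ for all $k$. If the limit were a multiple of $\nu$, we could take $\vartheta_k=1$ for large $k$. These positive numbers would then be eventually nondecreasing, yet tend to zero because $(\nu,\xi)=0$. ∎

For a set $\sigma$ of positions, let $I_\sigma$ be the identity matrix with the diagonal elements in $\sigma$ replaced by zeros. On $L$, the operator $PI_\sigma$ is symmetric, with eigenvalues in $[0,1]$. The next theorem is needed only as a tool. Its proof adapts the classical Schwarz quotient argument for the power method.

**Theorem 2.2:** In every run, the set of negative positions eventually equals a fixed set $\sigma$, the *terminal set*. The limit $z$ vanishes on $\sigma$, and for large $k$

$$z^{(k)}=z+\sum_j\lambda_j^k\,u^{[j]}, \tag{2.2}$$

where the $u^{[j]}$ are eigenvectors of $PI_\sigma$ with distinct eigenvalues $\lambda_j\in(0,1)$. The sum may be empty.

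*Proof:* Consider, on a Euclidean space, a map

$$F(u)=Su+\sum_i(p_i,u)_+\,p_i$$

with $S$ symmetric and positive semidefinite. We show by induction on the dimension that every orbit $u_{k+1}=F(u_k)$ is eventually a finite sum of geometric sequences with positive ratios. We may assume that no $u_k$ vanishes.

Put $\psi(u)=(u,F(u))$. The Schwarz inequality gives $(u',F(u))\le\sqrt{\psi(u)\psi(u')}$. Hence

$$\psi(u_k)\le\|u_k\|\,\|u_{k+1}\|,\qquad \|u_{k+1}\|^2\le\sqrt{\psi(u_k)\psi(u_{k+1})}.$$

The ratios of consecutive terms of $\|u_0\|^2,\psi(u_0),\|u_1\|^2,\psi(u_1),\dots$ are therefore nondecreasing. They are bounded, so they have a limit $\lambda>0$, and $\|u_{k+1}\|\le\lambda\|u_k\|$. A cluster point $v$ of $u_k/\|u_k\|$ satisfies $\|F(v)\|=(v,F(v))=\lambda$, so $F(v)=\lambda v$.

Put

$$S'=S+\sum_{(p_i,v)>0}p_ip_i^T,\qquad F'(w)=S'w+\sum_{(p_i,v)=0}(p_i,w)_+\,p_i .$$

Since $S'v=\lambda v$, the map $F'$ takes $v^\perp$ into itself, and there it has the same form as $F$. For some $\epsilon>0$,

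$$F(tv+w)=\lambda tv+F'(w)\qquad\text{whenever } w\perp v,\ \|w\|\le\epsilon t .$$

Some $u_k=tv+w$ lies in this cone. The inequality $\|u_{k+1}\|\le\lambda\|u_k\|$ gives $\|F'(w)\|\le\lambda\|w\|$, so $u_{k+1}$ also lies in the cone. Thus $u_{k+l}=\lambda^ltv+F'^{\,l}(w)$ for all $l$, and the induction hypothesis applies to $F'$.

Now let $Z$ be the zero set of the limit of a run. For large $k$, the errors $z^{(k)}-z$ form such an orbit in $L$, with $S=PI_Z$ and $p_i=Pe_i$ for $i\in Z$. Each element of $z^{(k)}$ thus has an eventually constant sign. From then on $z^{(k+1)}=PI_\sigma z^{(k)}$, and the spectral theorem gives (2.2). ∎

The last two supporting theorems are known. See [1], [16] for the first and [11], [14] for the second.

**Theorem 2.3:** Let $s_k=s+\sum_{j=1}^Jc_j\lambda_j^k$, with $c_j\ne0$ and $1>\lambda_1>\dots>\lambda_J>0$. If $J\le1$, then $\bar s_k=s$. Otherwise

$$\bar s_k-s\sim c_2\Big(\frac{\lambda_1-\lambda_2}{1-\lambda_1}\Big)^2\lambda_2^k .$$

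*Proof:* For $J\ge1$ and large $k$, substitution gives

$$\bar s_k-s=\frac{\sum_{i<j}c_ic_j(\lambda_i-\lambda_j)^2(\lambda_i\lambda_j)^k}{\sum_jc_j(1-\lambda_j)^2\lambda_j^k}.\qquad∎$$

**Theorem 2.4:** Let $\sigma\subseteq\{1,\dots,n\}$. For $x\in W$ there is $x'\in W$, depending linearly on $x_\sigma$, with $x'_\sigma=x_\sigma$ and $\|x'\|\le\chi\|x_\sigma\|$. The same holds for $W^\perp$.

*Proof:* Choose a maximal set $\sigma_0\subseteq\sigma$ of coordinates which are independent on $W$. Extend it to a set $N$ of $n-m$ independent coordinates, so that the complement $B$ is a basis. Let $x'_N$ agree with $x$ on $\sigma_0$ and vanish elsewhere, and put $x'_B=-Hx'_N$. By maximality, $x'$ agrees with $x$ on $\sigma$. For $W^\perp$, extend to a basis $B$ instead and use $y'_N=H^Ty'_B$. ∎

## 3. A single slow component

Let $R_\sigma$ be the map $u\mapsto u_\sigma$ on $L$, so that $I-PI_\sigma=R_\sigma^TR_\sigma$ on $L$. For $v\in R_\sigma L$ put

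$$Q_\sigma(v)=\|R_\sigma^+v\|^2=\min\{\|u\|^2:u\in L,\ u_\sigma=v\}.$$

Let $t_1(\sigma)\ge t_2(\sigma)\ge\cdots$ be the eigenvalues of this quadratic form, the list being continued with ones. They are the numbers $1/(1-\lambda)$ belonging to the eigenvalues $\lambda<1$ of $PI_\sigma$. By Theorems 2.2 and 2.3, a run with terminal set $\sigma$ satisfies

$$T_\delta\le t_2(\sigma). \tag{3.1}$$

By the Courant–Fischer theorem, $t_2(\sigma)$ can be bounded by estimating $Q_\sigma$ on a subspace of codimension at most one. The gap equation supplies this subspace.

**Theorem 3.1:** Put $\mu=1-1/(3\chi^2)$. Every proper run has the form

$$z^{(k)}=z+\lambda^ku+O(\mu^k)$$

for some $\lambda\in(0,1)$ and $u\in L$, and the transformed run is $z+O(\mu^k)$. In particular $T_\delta\le3\chi^2$.

*Proof:* It suffices to show that $t_2(\sigma)\le3\chi^2$ for the terminal set $\sigma$. Since $(z^{(k+1)},\nu)=(z_+^{(k)},\nu)\ge0$, this set contains at most one of the last two positions.

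Let $v=w_\sigma$ with $w\in L$. Because $z_\sigma=\theta$ and $\tau(z)>0$, we may subtract a multiple of $z$ and assume $\tau(w)=0$. The first two blocks of $w$ then lie in $W$ and $W^\perp$. Theorem 2.4 gives $x'\in W$ and $y'\in W^\perp$, linear in $v$, which agree with these blocks on $\sigma$ and satisfy

$$\|x'\|^2+\|y'\|^2\le\chi^2(\|v\|^2-v_0^2).$$

Here $v_0$ is the element of $v$ in one of the last two positions, or $0$ if there is none.

Now impose on $v$ the single linear condition $(x',f)=(y',a)$, and call the common value $\beta$. Then $2\beta^2\le\|x'\|^2+\|y'\|^2$. The vector $[x';y']$ extends to a vector of $L$ with restriction $v$, whose last two elements are $v_0$ and $v_0\pm\beta$ in the appropriate order. Hence

$$Q_\sigma(v)\le\|x'\|^2+\|y'\|^2+2\beta^2+3v_0^2\le3\chi^2\|v\|^2.\qquad∎$$

If $A$ is totally unimodular, as in the ordinary transportation problem, the elements of $H$ are $0,\pm1$. Then $T_\delta\le3+3m(n-m)$, independently of $b$ and $c$.

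It will next be shown that the slow component does occur in Pyle's run. The reason is that a run with a small time constant cannot move far from a nearly nonnegative vector of $L$.

**Theorem 3.2:** Let a run have limit $z$ and time constant $T$. For every $\zeta\in L$ and $l\ge1$,

$$\|z-\zeta\|\le\|z^{(l)}-\zeta\|+6\sqrt T\,\|\zeta_-\| .$$

*Proof:* For $k\ge1$ put $r_k=z^{(k)}_-$ and $d_k=(I-P)r_k$. Then

$$z^{(k+1)}=z^{(k)}+Pr_k=z^{(k)}_+-d_k .$$

It follows that $\|r_{k+1}\|\le\|d_k\|\le\|r_k\|$, and that

$$\|d_k\|^2=-(z^{(k+1)},r_k)\le(r_{k+1},r_k),\qquad \|r_{k+1}\|^2\le(d_k,r_{k+1})=(d_k,d_{k+1}).$$

Thus the sequence $\|r_1\|,\|d_1\|,\|r_2\|,\dots$ is logarithmically convex. Either all its terms after the first vanish, or the ratios $\|r_{k+1}\|/\|r_k\|$ are nondecreasing. Since $\|r_k\|\le\|z^{(k)}-z\|$, in both cases

$$\|r_{k+1}\|\le(1-1/T)\,\|r_k\|\qquad(k\ge1).$$

Also $\|Pr_k\|^2\le\|r_k\|^2-\|r_{k+1}\|^2$. A block of $\lceil T\rceil$ steps beginning at $k$ therefore moves the iterate by at most $\sqrt{2T}\,\|r_k\|$, and it divides $\|r_k\|$ by at least $e$. Summing over blocks gives

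$$\|z^{(k)}-z\|\le3\sqrt T\,\|r_k\|. \tag{3.2}$$

Finally,

$$\|z^{(k+1)}-\zeta\|^2\le\|z^{(k)}_+-\zeta\|^2\le\|z^{(k)}-\zeta\|^2-\|r_k\|^2+2\|r_k\|\,\|\zeta_-\| .$$

The distance to $\zeta$ does not increase while $\|r_k\|>2\|\zeta_-\|$. If this holds for all $k\ge l$, the theorem follows at once. Otherwise apply (3.2) at the first $k\ge l$ for which it fails. ∎

**Theorem 3.3:** Fix $A$ and $b$ with $n-m\ge2$, such that the feasible set is bounded and contains a strictly positive vector. Let $c$ have independent standard normal elements. There is $C>0$ such that the time constant of Pyle's run satisfies

$$\Pr(T>t)\ge C\,t^{-1/2}$$

for all large $t$. Thus even $\sqrt T$ has infinite mean, whereas $T_\delta\le3\chi^2$.

*Proof:* The vector $f$ is uniform on the unit sphere of $W$. Boundedness implies that $W^\perp$ contains a strictly positive vector, so the standing assumption holds for every $f$.

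Choose an edge $[p,p']$ of the normalized feasible polytope, and a unit vector $f_0\in W$ whose optimal set is exactly this edge. By Theorem 2.1, Pyle's run for $f_0$ has a limit

$$z_0=[\tau x_0;\tau y_0;\alpha^+;\alpha^-],\qquad\tau>0,\quad x_0\in[p,p'].$$

Name the endpoints so that $x_0\ne p$. The distance $d$ from $\tau x_0$ to the line spanned by $p$ is then positive.

Consider $f$ near $f_0$ with $\epsilon=(p-p',f)>0$. The only primal optimal vector is $p$, so the first block of the limit $z(f)$ is a multiple of $p$.

The vector $f$ is the right-hand side of the dual problem. The optimal set of a solvable linear program is Lipschitz continuous in its right-hand side, in the Hausdorff distance [9]. Hence there are dual optimal vectors $y_f$ tending to $y_0$ as $f\to f_0$. Put

$$x_f=x_0+(p-x_0,f)\,f .$$

Then $(x_f,f)=(p,f)=(y_f,a)$ and $\|(x_f)_-\|\le\epsilon$. By slightly increasing one of $\alpha^\pm$, complete $[\tau x_f;\tau y_f]$ to a vector $\zeta$ of the space $L$ belonging to $f$. It satisfies $\|\zeta_-\|\le\tau\epsilon$, and $\zeta\to z_0$ as $f\to f_0$.

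Fix $l\ge1$ with $\|z^{(l)}(f_0)-z_0\|<d/4$. The iterate $z^{(l)}(f)$ is continuous in $f$. For all $f$ with $\epsilon>0$ in some neighborhood of $f_0$, therefore,

$$\|z^{(l)}(f)-\zeta\|\le d/4,\qquad\|z(f)-\zeta\|\ge3d/4 .$$

Theorem 3.2 gives $\sqrt T\ge d/(12\tau\epsilon)$. Since $p-p'$ is tangent to the sphere at $f_0$, the part of the neighborhood where $0<\epsilon<s$ has measure at least a constant times $s$, for small $s$. ∎

## 4. Comparison with the known interlace pattern

In this section $n\ge3$ and the problem is *nondegenerate*: there is an optimal pair with $\hat x_B>\theta$ and $\hat y_N>\theta$ for some basis $B$. This pair is then unique.

Let $Z$ consist of the $n$ positions of $x_N$ and $y_B$. The iteration proposed in [12] for a known pattern is $z\mapsto PI_Zz$, and its worst time constant is $T_0=t_1(Z)$.

**Definition 4.1:** A run is *interior* if its limit is positive outside $Z$. The suprema of $T$ and $T_\delta$ over interior runs are $T^*$ and $T^*_\delta$.

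Put

$$K=\begin{bmatrix}0&H^T\\-H&0\end{bmatrix},\qquad h=[\hat y_N;\hat x_B]>\theta,$$

and let $\Pi$ be the perpendicular projection on $h^\perp$. For $u=[x;y;\alpha^+;\alpha^-]$ write $v=u_Z=[x_N;y_B]$. The first two conditions of (2.1) say that $[y_N;x_B]=Kv+\tau h$. With $\hat\alpha=(\hat x,f)$, they give

$$(x,f)=\tau\hat\alpha-(x_N,\hat y_N),\qquad(y,a)=\tau\hat\alpha+(y_B,\hat x_B).$$

The gap equation is therefore $(h,v)=0$, and $R_ZL=h^\perp$. In particular, no iterate after the starting vector is negative in all positions of $Z$.

Write $Q=Q_Z$. Then $Q(v)$ is the minimum over $\tau$ of $\|v\|^2+\|Kv+\tau h\|^2+\beta^2/2$, where $\beta=(x,f)=(y,a)$. Since $2\beta^2\le\|x\|^2+\|y\|^2$,

$$\|v\|^2+\|\Pi Kv\|^2\le Q(v)\le\tfrac54\big(\|v\|^2+\|\Pi Kv\|^2\big). \tag{4.1}$$

For $\tau=0$ we have $\beta=-(x_N,\hat y_N)=(y_B,\hat x_B)$. Whatever the sign of $\beta$, one of these expressions shows that $|\beta|\le\|h\|\,\|v_-\|$. Hence also

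$$Q(v)\le\|v\|^2+\|Kv\|^2+\|h\|^2\|v_-\|^2. \tag{4.2}$$

**Theorem 4.1:** For a nondegenerate problem with $n\ge3$,

$$T^*=\max_{\theta\ne v\perp h}\frac{Q(v)}{\|v_-\|^2}>T_0 . \tag{4.3}$$

This value is attained on a nonempty open set of starting vectors, whose terminal set is $Z$ with exactly one position removed. Moreover,

$$\tfrac45\,T_0\le1+\|\Pi K\Pi\|^2\le T^*_\delta\le T_0 .$$

*Proof:* (i) *Upper bounds.* The terminal set $\sigma$ of an interior run lies in $Z$. If $v\in R_\sigma L$ satisfies the one condition $(h_\sigma,v)=0$, its extension by zeros lies in $h^\perp$. Then $Q_\sigma(v)\le T_0\|v\|^2$. Thus $t_2(\sigma)\le T_0$ for every $\sigma\subseteq Z$, and (3.1) gives $T^*_\delta\le T_0$.

If the sum in (2.2) is empty, $T=1$. Otherwise let $u$ be its leading eigenvector and put $v=u_Z$. Then $v$ is nonpositive on $\sigma$ and nonnegative on the rest of $Z$. Also $u$ is orthogonal to $\ker R_\sigma\supseteq\ker R_Z$, so $\|u\|^2=Q(v)$. Hence

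$$T=\frac{\|u\|^2}{\|u_\sigma\|^2}=\frac{Q(v)}{\|v_-\|^2},$$

and $T^*$ is at most the maximum in (4.3).

(ii) *The maximizer.* Every nonzero $v\perp h$ has elements of both signs. The maximum therefore exists and exceeds $T_0$. Let $v$ attain it, with $v_j>0$.

Suppose $v_i\ge0$ for some $i\ne j$, and put $w=e_i/h_i-e_j/h_j$. The function $\|(v+sw)_-\|^2$ is constant for small $s\ge0$, and changes by $O(s^2)$ for $s<0$. Maximality forces the term of $Q(v+sw)$ linear in $s$ to vanish. But then $Q(v+sw)>Q(v)$ for small $s>0$, a contradiction. So $v$ is strictly negative on $\sigma=Z\setminus\{j\}$.

(iii) *Attainment.* Since $h_j>0$, the maps $R_\sigma$ and $R_Z$ have the same kernel. On its orthogonal complement, $u=R_Z^+v$ locally maximizes the Rayleigh quotient $\|u\|^2/\|u_\sigma\|^2$. It is therefore an eigenvector of $PI_\sigma$ for $\lambda=1-1/t_1(\sigma)$, and $t_1(\sigma)$ equals the maximum in (4.3). In particular $t_1(\sigma)>T_0\ge t_2(\sigma)$.

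Take $z\in\ker R_Z$ positive outside $Z$, and any sufficiently short $u'\in L$ orthogonal to $u$ and to $\ker R_Z$. For small $\epsilon>0$, all the vectors

$$z+\epsilon\big(\lambda^ku+(PI_\sigma)^ku'\big)$$

have negative set $\sigma$, because $\|(PI_\sigma)^ku'\|\le\lambda^k\|u'\|$. They form an interior run with $T=t_1(\sigma)$. These starting vectors fill an open subset of $L$, and its inverse image under one step of the iteration is open and nonempty. This proves the assertions about $T^*$.

(iv) *The lower bound for $T_\delta^*$.* In (iii) choose for $u'$ an eigenvector belonging to $t_2(\sigma)$. It has a nonzero element in $\sigma$, where $u$ is also nonzero. Theorem 2.3 gives $T_\delta\ge t_2(\sigma)$, the case $t_2(\sigma)=1$ being trivial.

The equality of the kernels and the inequality $R_\sigma^TR_\sigma\le R_Z^TR_Z$ give $t_2(\sigma)\ge t_2(Z)$. Finally, $\Pi K\Pi$ is skew-symmetric, so its two largest singular values on $h^\perp$ coincide. By (4.1),

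$$t_2(Z)\ge1+\|\Pi K\Pi\|^2\ge\tfrac45\,t_1(Z).\qquad∎$$

Formula (4.3) can be estimated from the optimal tableau. If $v\perp h$ and $\|v_-\|=1$, then $(h,v_+)=(h,v_-)\le\|h\|$, and (4.2) gives an upper bound. For a lower bound, use (4.1) with $v=(\|h\|/h_j)e_j-h/\|h\|$, which has $\|v_-\|\le1$. Since $\|K\|=\|H\|$, the result is

$$\|h\|\max_j\frac{\|\Pi Ke_j\|}{h_j}-\|H\|\;\le\;\sqrt{T^*}\;\le\;\|h\|\max_j\frac{\|Ke_j\|+1}{h_j}+\|H\|+\|h\|+1. \tag{4.4}$$

The small positive elements of the optimal pair appear here as divisors. They do not appear in this way in the bounds for $T^*_\delta$.

## 5. Large random problems

**Definition 5.1** (Todd [15]): Let $A$ have independent standard normal elements. Let $g_1,\dots,g_n$ be absolute values of further independent standard normal variables. Put $B=\{1,\dots,m\}$ and

$$x^*=[g_B;\theta],\qquad y^*=[\theta;g_N],\qquad b=Ax^*,\qquad c=-y^* .$$

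This problem is nondegenerate with probability one.

Let $s_1\le s_2\le\cdots$ be the singular values of $A_B$. Two published facts will be used. For each fixed $k$, the vector $\sqrt m\,(s_1,\dots,s_k)$ converges in law as $m\to\infty$, to a limit $(\omega_1,\dots,\omega_k)$ [13]. Also $\Pr(\omega_1>s)=e^{-s-s^2/2}$ [6].

For $\eta\in\ell^2$ define

$$\phi(\eta)=\mathbb E\Big(\sum_i\eta_i^2G_i^2\Big)^{1/2},$$

where the expectation is over independent standard normal $G_i$. Put $Y=\phi(1/\omega_1,1/\omega_2,\dots)$. This random variable is positive, and the proof will show that it is finite.

**Theorem 5.1:** In this model let $n\to\infty$ with $m/n\to\gamma\in(0,1)$. For every $t>0$,

$$\Pr(T^*\le t\,n^4)\to\mathbb E\exp\!\Big(-\sqrt{\tfrac{2}{\pi t}}\,\big(\gamma^{3/2}+(1-\gamma)^{3/2}\big)\,Y\Big),$$

$$\Pr\big(T_\delta^*\le t\,\gamma(1-\gamma)\,n^2\big)\to\exp\!\Big(-\frac1{\sqrt t}-\frac1{2t}\Big).$$

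Moreover $T_\delta^*/T_0\to1$ in probability.

*Proof:* Put $q=n-m$. The symbols $O_P$ and $o_P$ denote orders in probability. Finite sequences are continued with zeros.

(i) *The singular values of $H$.* Put $d_i=1/(\sqrt m\,s_i)$. Deleting $k\ge2$ columns of $A_B$ leaves a matrix $A'$ with $\mathbb E\operatorname{tr}(A'^TA')^{-1}=(m-k)/(k-1)$, by the formula for the mean of an inverse Wishart matrix. Interlacing of eigenvalues gives

$$\mathbb E\sum_{i>k}d_i^2\le\frac1{k-1}.$$

Hence $(1/\omega_i)$ lies in $\ell^2$ almost surely, and $(d_i)$ converges to it in law in $\ell^2$.

Let $\eta$ be the decreasing sequence of singular values of $H/\sqrt{mq}$. These are the singular values of $\operatorname{diag}(d_i)\,G/\sqrt q$, where $G$ is an independent $m$ by $q$ normal matrix. The first $k$ rows of $G/\sqrt q$ are asymptotically orthonormal. The remaining rows of the product have expected squared Frobenius norm at most $1/(k-1)$.

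The $\ell^2$ distance between two sequences of singular values is at most the Frobenius distance between the matrices. So $\eta$ also converges in law in $\ell^2$ to $(1/\omega_i)$. In particular,

$$\|H\|/n\to\sqrt{\gamma(1-\gamma)}\,/\,\omega_1\quad\text{in law}. \tag{5.1}$$

(ii) *The rows and columns of $H$.* Index the positions of $Z$ by $j\in N$ (for $x_j$) and $j\in B$ (for $y_j$). Put $\ell_j=\|Ke_j\|/\sqrt m$ for $j\in N$, and $\ell_j=\|Ke_j\|/\sqrt q$ for $j\in B$.

The law of $H$ is orthogonally invariant on both sides. We may thus write $H=\sqrt{mq}\;U\operatorname{diag}(\eta)V^T$, where $U,V$ are uniformly distributed orthonormal frames and $U,V,\eta$ are independent. For $j\in N$ this gives $\ell_j^2=q\sum_i\eta_i^2V_{ji}^2$. Therefore

$$\frac1q\sum_{j\in N}\ell_j^2=\|\eta\|^2,\qquad\frac1q\sum_{j\in N}\ell_j=\phi(\eta)+o_P(1). \tag{5.2}$$

To verify the second relation, note that the average and $\phi$ are both 1-Lipschitz in $\eta$. By (i) it suffices to retain $k$ terms of $\eta$, with $k$ fixed. By Gram–Schmidt, the first $k$ columns of $\sqrt q\,V$ can be coupled with a normal matrix to within $o_P(\sqrt q)$ in Frobenius norm. The law of large numbers then applies. The same argument gives (5.2) with $B,m$ in place of $N,q$.

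(iii) *The vector $h$.* The projection $A^+A$ is uniformly distributed and independent of $g$. Hence $\|A^+b\|/\sqrt n\to\gamma$ and $\|(I-A^+A)c\|/\sqrt n\to1-\gamma$ in probability. Up to factors $1+o_P(1)$ which are uniform in $j$,

$$h_j=\frac{g_j}{\gamma\sqrt n}\ \ (j\in B),\qquad h_j=\frac{g_j}{(1-\gamma)\sqrt n}\ \ (j\in N),\qquad\|h\|^2=\frac1{\gamma(1-\gamma)}. \tag{5.3}$$

The $N$ block of $Kh$ is $\|\hat x\|\,p$, where $p=H^Tg_B/\|g_B\|$. Given $\eta$, the mean of $\|p\|^2$ is $q\|\eta\|^2$. Thus $\|p\|=O_P(\sqrt n)$ and $\sum_j|p_j|=O_P(n)$.

The vector $p$ is independent of $g_N$, and the density of $g_j$ is less than 1. Therefore

$$\Pr\Big(\max_{j\in N}|p_j|/g_j>s\;\Big|\;p\Big)\le\frac1s\sum_j|p_j| .$$

The $B$ block is treated in the same way, and the same union bound gives $\max_j1/g_j=O_P(n)$. Consequently

$$\|Kh\|=O_P(\sqrt n),\qquad\max_j\frac{1+|(Kh)_j|}{h_j}=O_P(n^{3/2}). \tag{5.4}$$

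(iv) *The transformed runs.* We have $\|K-\Pi K\Pi\|\le2\|Kh\|/\|h\|=O_P(\sqrt n)$. By Theorem 4.1 and (4.2),

$$1+\|\Pi K\Pi\|^2\le T_\delta^*\le T_0\le1+\|H\|^2+\|h\|^2 .$$

Both ends are $(1+o_P(1))\|H\|^2$. With (5.1) and the law of $\omega_1$, this proves the two assertions about $T_\delta^*$.

(v) *The original runs.* Skew-symmetry gives $\|Ke_j\|-\|\Pi Ke_j\|\le|(Kh)_j|/\|h\|$. It follows from (4.4), (5.1), (5.3) and (5.4) that

$$\frac{\sqrt{T^*}}{n^2}=(1+o_P(1))\max_j\frac{w_j}{g_j}+o_P(1),$$

where $w_j=\sqrt{1-\gamma}\,\ell_j/n$ on $N$ and $w_j=\sqrt\gamma\,\ell_j/n$ on $B$. These weights depend only on $A$. By (5.2),

$$\max_jw_j=o_P(1),\qquad\sum_jw_j=\big(\gamma^{3/2}+(1-\gamma)^{3/2}\big)\phi(\eta)+o_P(1).$$

The density of $g_j$ at zero is $\sqrt{2/\pi}$, so

$$\Pr\Big(\max_j\frac{w_j}{g_j}\le\sqrt t\;\Big|\;A\Big)=\prod_j\Pr\Big(g_j\ge\frac{w_j}{\sqrt t}\;\Big|\;A\Big)=\exp\Big(-\sqrt{\tfrac2{\pi t}}\sum_jw_j\Big)+o_P(1).$$

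By (i), $\phi(\eta)\to Y$ in law. Taking expectations gives the stated limit. It is a continuous distribution function, so the $o_P(1)$ terms do not affect it. ∎

## 6. Numerical example and concluding remarks

The example of [12] is

$$A=\begin{bmatrix}1&1&2\\1&-1&1\end{bmatrix},\qquad b=\begin{bmatrix}10\\7\end{bmatrix},\qquad c=\begin{bmatrix}2\\1\\3\end{bmatrix}.$$

It is nondegenerate, and the limit reported there is positive outside $Z$. The positions of $Z$ are $x_3,y_1,y_2$, and the gap equation reads

$$1.8708\,x_3+1.7948\,y_1+0.3167\,y_2=0 .$$

In the slowest runs $y_2$ stays positive, so that $\sigma=\{x_3,y_1\}$. The form $Q_\sigma$ has the matrix

$$\begin{bmatrix}36.827&34.346\\34.346&34.109\end{bmatrix},$$

with eigenvalues $69.84$ and $1.095$. The three rates compare as follows.

| Sequence | Time constant | Factor per step |
|---|---|---|
| Slowest interior runs | 69.84 | 0.9857 |
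| Those runs after the $\delta^2$ process, at worst | 1.095 | 0.087 |
| Known interlace pattern | 1.096 | 0.088 |

At the first rate, 651 steps reduce the error by a factor of about $10^4$. At the second rate, four steps do the same. This is consistent with the counts reported in [12].

Remarks:

(1) The constants implied in Theorem 3.1, and the step at which the terminal set is reached, depend on $b$, $c$ and the starting vector. No bound on the total number of iterations in terms of $A$ alone is claimed.

(2) Theorems 3.1 and 3.3 apply to Pyle's own starting vector. The $n^4$ law concerns the slowest interior runs, whose starting vectors include an open set. Whether Pyle's run also has a time constant of order $n^4$ in Todd's model is left open.

## 7. Bibliography

[1] Aitken, A. C., "On Bernoulli's numerical solution of algebraic equations", Proc. Roy. Soc. Edinburgh 46, (1926).

[2] Bauschke, H. H., and Borwein, J. M., "On the convergence of von Neumann's alternating projection algorithm for two sets", Set-Valued Anal. 1, (1993).

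[3] Ben-Hur, A., Feinberg, J., Fishman, S., and Siegelmann, H. T., "Probabilistic analysis of a differential equation for linear programming", J. Complexity 19, (2003).

[4] Cheney, W., and Goldstein, A. A., "Proximity maps for convex sets", Proc. Amer. Math. Soc. 10, (1959).

[5] Cole, R., Hertrich, C., Tao, Y., and Végh, L. A., "A first order method for linear programming parameterized by circuit imbalance", arXiv:2311.01959.

[6] Edelman, A., "Eigenvalues and condition numbers of random matrices", SIAM J. Matrix Anal. Appl. 9, (1988).

[7] Kayalar, S., and Weinert, H. L., "Error bounds for the method of alternating projections", Math. Control Signals Systems 1, (1988).

[8] Liu, T., Lu, H., and Ge, D., "On finite identification in PDHG for linear programming", arXiv:2612.41255.

[9] Mangasarian, O. L., and Shiau, T.-H., "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems", SIAM J. Control Optim. 25, (1987).

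[10] Necoara, I., Nesterov, Yu., and Glineur, F., "Linear convergence of first order methods for non-strongly convex optimization", Math. Program. 175, (2019).

[11] O'Leary, D. P., "On bounds for scaled projections and pseudoinverses", Linear Algebra Appl. 132, (1990).

[12] Pyle, L. D., "The generalized inverse in linear programming: an intersection projection method", CSD TR 13, Purdue U., (1967).

[13] Ramírez, J. A., and Rider, B., "Diffusion at the random matrix hard edge", Comm. Math. Phys. 288, (2009).

[14] Stewart, G. W., "On scaled projections and pseudoinverses", Linear Algebra Appl. 112, (1989).

[15] Todd, M. J., "Probabilistic models for linear programming", Math. Oper. Res. 16, (1991).

[16] Wynn, P., "On the convergence and stability of the epsilon algorithm", SIAM J. Numer. Anal. 3, (1966).

[17] Xiong, Z., "Accessible theoretical complexity of the restarted primal-dual hybrid gradient method for linear programs with unique optima", preprint, (2024).

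[18] Xiong, Z., "High-probability polynomial-time complexity of restarted PDHG for linear programming", arXiv:2501.00728.
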